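\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\dual}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\Ly}{\mathcal L}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Sc}{\mathcal S_{\mu,L}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\numberwithin{equation}{section}

\title{Convergence and the Existence of Strong Lyapunov Functions Are Undecidable for Multistage First Order Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study first order methods with constant rational coefficients and finitely many gradient evaluations per iteration. They are applied to $\mu$-strongly convex functions with $L$-Lipschitz gradient, where $0<\mu<L$ are fixed rational numbers. Such a method converges in every Hilbert space if and only if it has a strong Lyapunov function made of a quadratic form and function values. We prove that no algorithm decides whether this is the case, even within a family of methods of fixed size that depends on one rational parameter. Hence the number of iterations that the Lyapunov function must involve has no computable bound. More generally, for every rational $\lambda$ with $1-\sqrt{\mu/L}<\lambda\leqslant1$, it is undecidable whether the dimension-free worst-case rate per gradient evaluation is below $\lambda$. A second construction shows that convergence on $\R^d$ is undecidable for each fixed $d$. Both constructions use several gradient evaluations per iteration, and the case of a single evaluation is left open.
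\end{abstract}

\section{Introduction}
Let $V$ be a real Hilbert space. This paper concerns the verification of first order methods for
\begin{equation}\label{eq:min}
\min_{x\in V}f(x),
\end{equation}
where $f$ belongs to the class $\Sc$ of $\mu$-strongly convex functions with $L$-Lipschitz gradient. Throughout, $0<\mu<L$ are fixed rational numbers and $x^*$ is the minimizer.

The usual proof of linear convergence exhibits a Lyapunov function $\Ly_k$ that controls the error and satisfies
\begin{equation}\label{eq:strong}
\Ly_{k+1}-\Ly_k\leqslant-\alpha\Ly_{k+1},\qquad\alpha>0.
\end{equation}
\citet{CL} derived this inequality for gradient, proximal, momentum and accelerated methods from what they call the strong Lyapunov condition. In their conclusion they leave open how to find a strong Lyapunov function systematically.

There are good reasons to expect a complete procedure. When the dimension is unrestricted, the worst case of a method over a finite horizon is the value of a semidefinite program \citep{DT14,THG}. Lyapunov functions of a prescribed form can also be found by semidefinite programming \citep{LRP,TVL,UBTG}; see \citet{Yoon} for recent work. In the other direction, \citet{GDT} search automatically for periodic orbits, which disprove convergence. One may therefore hope for a program that reads the coefficients of a method and either returns a Lyapunov function or reports that none exists.

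We show that no such program exists for \emph{multistage methods}. These are linear methods with constant coefficients and finitely many gradient evaluations per iteration. The class contains the momentum and extragradient methods, cyclic step sizes, periodic restarts, and explicit Runge--Kutta discretizations of inertial flows with constant coefficients. Our results are the following.

A multistage method converges in every Hilbert space exactly when it has a strong Lyapunov function, and a search finds one whenever one exists (Theorem~\ref{thm:converse}). This part is elementary. The main result is that the search has no computable stopping rule. We construct methods $\M_\nu$, $\nu=0,1,2,\ldots$, of one fixed size such that
\[
\M_\nu\text{ converges in every Hilbert space}\quad\Longleftrightarrow\quad\text{a universal machine halts on input }\nu.
\]
The same construction works for the question whether the dimension-free rate per gradient is below $\lambda$, for every rational $\lambda\in(1-\sqrt{\mu/L},1]$ (Theorem~\ref{thm:main}). No method has a rate below $1-\sqrt{\mu/L}$ \citep{DT22}, so this covers every rational threshold $\lambda\leqslant1$ for which the question is nontrivial. Finally, convergence on $\R^d$ is undecidable for each fixed $d$ (Theorem~\ref{thm:fixed}).

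The difficulty is that a method cannot choose its nonlinearity: the objective is arbitrary, and so is the dimension. The proof of the main result deals with this in three steps.
\begin{itemize}
\item We build an iteration with a quadratic energy that never increases, whatever the objective. If the energy does not decay at a uniform rate, compactness produces an orbit that loses no energy.
\item Along such an orbit several convexity inequalities are equalities. They force one variable to run through an orthogonal sequence. On small combinations of this sequence, they force the normalized gradient to act as the coordinatewise positive part.
\item The positive part is enough to simulate a counter machine, whose $j$th configuration is stored in the direction created $j$ iterations earlier. Halting causes a loss of energy. Thus a lossless orbit exists exactly when the machine runs forever.
\end{itemize}

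The closest earlier result is that of \citet{BBKT}, who proved that global stability of saturated linear systems is undecidable; see also \citet{BT} for matrix products. In \citet{BBKT} the nonlinearity and the dimension are given. In our main theorem both are quantified over, and each finite horizon problem is convex. We use their theorem only for fixed $d$. On the positive side, \citet{KS} proved for single-input feedback loops that the O'Shea--Zames--Falb multiplier test is exact when all dimensions are allowed. That test is an infinite-dimensional search. To our knowledge, no undecidability result was known for the dimension-free analysis of first order methods.

Section~\ref{sec:convex} collects the facts on convex functions that we need, and Section~\ref{sec:lyap} proves the converse Lyapunov theorem. Section~\ref{sec:machine} constructs and analyzes the iteration. Section~\ref{sec:family} turns it into a method for \eqref{eq:min}. Section~\ref{sec:fixed} treats fixed dimension, and Section~\ref{sec:end} discusses the limits of the results.

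\section{Inequalities for Smooth Convex Functions}\label{sec:convex}

\subsection{Normalized gradients}
Let $\Pc(V)$ be the set of maps $\varphi=\nabla F$, where $F:V\to\R$ is convex with $1$-Lipschitz gradient, $F(0)=0$ and $\varphi(0)=0$. This set is invariant under the scaling $\varphi\mapsto\varphi(\delta\,\cdot)/\delta$, $\delta>0$. For $f\in\Sc$ and $z\in V$, the map
\begin{equation}\label{eq:phiz}
\varphi_z(u):=\frac{\nabla f(z+u)-\nabla f(z)-\mu u}{L-\mu}
\end{equation}
belongs to $\Pc(V)$. Conversely, $\varphi=\nabla F\in\Pc(V)$ gives a function
\begin{equation}\label{eq:fF}
f(x)=\frac\mu2\nm{x}^2+(L-\mu)F(x)
\end{equation}
in $\Sc$ with $x^*=0$ and $\varphi_0=\varphi$.

Every $\varphi=\nabla F\in\Pc(V)$ satisfies the classical inequality
\begin{equation}\label{eq:coco}
F(u)\geqslant F(v)+\dual{\varphi(v),u-v}+\tfrac12\nm{\varphi(u)-\varphi(v)}^2.
\end{equation}
Write $\Delta_\varphi(b;u):=\varphi(b+u)-\varphi(b)$. Adding two copies of \eqref{eq:coco} gives $\dual{\Delta,u}\geqslant\nm{\Delta}^2$ for $\Delta=\Delta_\varphi(b;u)$. Equivalently,
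\begin{equation}\label{eq:firm}
\nm{\Delta}^2+\nm{u-\Delta}^2\leqslant\nm{u}^2,\qquad \nm{2\Delta-u}\leqslant\nm{u}.
\end{equation}
These bounds do not depend on the base point $b$.

\subsection{Interpolation and compactness}
The first part of the next lemma is due to \citet{THG} for finite families and to \citet{AM} in general. We recall the short proof.

\begin{lem}\label{lem:interp}
Let $(u_i,p_i,F_i)\in V\times V\times\R$ be a family that contains $(0,0,0)$ and satisfies
\begin{equation}\label{eq:interp}
F_i\geqslant F_j+\dual{p_j,u_i-u_j}+\tfrac12\nm{p_i-p_j}^2\qquad\forall\,i,j.
\end{equation}
Then some $\varphi=\nabla F\in\Pc(V)$ has $F(u_i)=F_i$ and $\varphi(u_i)=p_i$ for all $i$. In particular, if a family of pairs $(p_i,q_i)$ contains $(0,0)$ and satisfies
\begin{equation}\label{eq:pq}
2\dual{p_j,q_i}\leqslant\dual{p_i,q_i}+\dual{p_j,q_j}\qquad\forall\,i,j,
\end{equation}
then some $\varphi\in\Pc(V)$ has $\varphi(p_i+q_i)=p_i$ for all $i$.
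\end{lem}
\begin{proof}
Put $q_i=u_i-p_i$ and $h_i=F_i-\frac12\nm{p_i}^2$. Then \eqref{eq:interp} reads $h_i\geqslant h_j+\dual{p_j,q_i-q_j}$. Hence $h(q)=\sup_j\{h_j+\dual{p_j,q-q_j}\}$ is closed, proper and convex, with $h(q_i)=h_i$ and $p_i\in\partial h(q_i)$. Its Moreau envelope $F(u)=\min_q\{h(q)+\frac12\nm{u-q}^2\}$ has the required properties. For the last claim take $h_i=\frac12\dual{p_i,q_i}$.
\end{proof}

\begin{lem}\label{lem:limit}
For $N\geqslant1$, let $\varphi_N\in\Pc(V_N)$ and $u_i^N\in V_N$, where $i$ ranges over a countable set and $\sup_N\nm{u_i^N}<\infty$ for each $i$. Then there are $\varphi\in\Pc(\ell^2)$ and $u_i\in\ell^2$ such that, along a subsequence, all inner products among the vectors $u_i^N,\varphi_N(u_i^N)$ converge to those among $u_i,\varphi(u_i)$. In particular, a fixed finite linear relation among these vectors that holds for all large $N$ holds in the limit.
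\end{lem}
\begin{proof}
We may assume that $0$ is among the points. Since $\nm{\varphi_N(u)}\leqslant\nm{u}$ and $0\leqslant F_N(u)\leqslant\frac12\nm{u}^2$, a diagonal argument makes all inner products and all values $F_N(u_i^N)$ converge. The limiting Gram matrix is positive semidefinite, so it is realized by vectors $u_i,p_i\in\ell^2$. The inequalities \eqref{eq:interp} pass to the limit, and Lemma~\ref{lem:interp} applies.
\end{proof}

\subsection{A rigidity property}
For $\varphi\in\Pc(V)$ define
\[
K_\varphi:=\{u\in V:\ \varphi(u)=u,\ \varphi(-u)=0\}.
\]
On this set $\varphi$ behaves like the projection in Moreau's decomposition with respect to a cone. We write $t_+=\max\{t,0\}$, and apply this coordinatewise to vectors.

\begin{lem}\label{lem:rigid}
The set $K_\varphi$ is closed and convex and contains $0$. For $u,v\in K_\varphi$ we have $\dual{u,v}\geqslant0$ and
\begin{equation}\label{eq:orth}
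\varphi(u-v)=u\quad\Longleftrightarrow\quad\dual{u,v}=0.
\end{equation}
If $r_j\in K_\varphi$ are pairwise orthogonal, $\sum_j|t_j|\leqslant1$ and $\sum_j|t_j|\nm{r_j}<\infty$, then
\begin{equation}\label{eq:relu}
\varphi\Big(\sum_jt_jr_j\Big)=\sum_j(t_j)_+\,r_j.
\end{equation}
\end{lem}
\begin{proof}
The sets $\{u:\varphi(u)=0\}$ and $\{u:\varphi(u)=u\}$ consist of the minimizers of the convex functions $F$ and $\frac12\nm{\cdot}^2-F$, and both contain $0$. This proves the first claim. It also shows that $F(u)=\frac12\nm{u}^2$ and $F(-u)=0$ on $K_\varphi$.

Let $u,v\in K_\varphi$. By \eqref{eq:coco},
\[
0=F(-v)\geqslant\tfrac12\nm{u}^2+\dual{u,-v-u}+\tfrac12\nm{u}^2=-\dual{u,v}.
\]
If $\varphi(u-v)=u$, then \eqref{eq:firm} with $b=0$ gives $\nm{u}^2+\nm{v}^2\leqslant\nm{u-v}^2$, so $\dual{u,v}=0$. Conversely, suppose $\dual{u,v}=0$. The tangent of $F$ at $u$ is $x\mapsto\dual{u,x}-\frac12\nm{u}^2$, and its value at $u-v$ is $\frac12\nm{u}^2$. Smoothness at $-v$ gives $F(u-v)\leqslant\frac12\nm{u}^2$. So this tangent also touches $F$ at $u-v$, which means $\varphi(u-v)=u$.

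Finally, $u=\sum_j(t_j)_+r_j$ and $v=\sum_j(-t_j)_+r_j$ lie in $K_\varphi$ by the first claim, and they are orthogonal. Hence \eqref{eq:relu} follows from \eqref{eq:orth}.
\end{proof}

\section{Strong Lyapunov Functions}\label{sec:lyap}

\subsection{Multistage methods and their rates}
A \emph{method} $\M$ with $m$ registers and $J$ stages maps $X=(x^1,\ldots,x^m)\in V^m$ to $X^+$ by
\begin{equation}\label{eq:method}
y^i=\sum_{l=1}^mC_{il}x^l+\sum_{j<i}D_{ij}g^j,\quad g^i=\nabla f(y^i)\quad(1\leqslant i\leqslant J),\qquad X^+=AX+Bg.
\end{equation}
Here $A,B,C,D$ are real matrices, and every row of $A$ and of $C$ sums to $1$. Thus the method commutes with translations and fixes $(x^*,\ldots,x^*)$. It is \emph{rational} if all entries are rational.

A \emph{run} is a sequence $X_{k+1}=X_k^+$ for some $V$, some $f\in\Sc$ and some $X_0\in V^m$. We write $\nm{X-x^*}^2=\sum_l\nm{x^l-x^*}^2$. The method \emph{converges} if $\nm{X_k-x^*}\to0$ for every run. It \emph{converges on $\R^d$} if this holds for every run with $V=\R^d$.

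Let $\omega_N$ be the supremum of $\nm{X_N-x^*}/\nm{X_0-x^*}$ over all runs with nonzero denominator. It is finite, and $\omega_{N+N'}\leqslant\omega_N\omega_{N'}$. The worst-case rate per gradient evaluation is
\[
\varrho(\M):=\lim_{N\to\infty}\omega_N^{1/(JN)}=\inf_{N\geqslant1}\omega_N^{1/(JN)}.
\]
The first $N$ iterations of a run do not change if $f$ is restricted to $x^*$ plus the span of the initial errors and the gradients used. So $\omega_N$ is also the supremum over the spaces $\R^d$, $d\geqslant1$. In particular, $\varrho(\M)<1$ means linear convergence on $\R^d$ with constants independent of $d$.

\subsection{A converse theorem}
Fix $h\geqslant1$. Let $(w_i)$ list the vectors $x_k^l-x^*$ and the gradients evaluated in iterations $k,\ldots,k+h-1$, and let $(y_i)$ list the corresponding query points. Consider
\[
\Ly_k=\sum_{i,j}P_{ij}\dual{w_i,w_j}+\sum_i\pi_i\big(f(y_i)-f(x^*)\big),
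\]
where $P$ and $\pi$ do not depend on $V$, $f$ or $k$. We call this a \emph{strong Lyapunov function with memory $h$} if, for some $\alpha>0$, every run satisfies $\Ly_k\geqslant\nm{X_k-x^*}^2$ and \eqref{eq:strong}. This is the type of function sought by \citet{TVL} and \citet{UBTG}.

\begin{thm}\label{thm:converse}
For a method $\M$ the following are equivalent:
\begin{enumerate}
\item[(i)] $\M$ converges;
\item[(ii)] $\varrho(\M)<1$;
\item[(iii)] $\M$ has a strong Lyapunov function with some finite memory.
\end{enumerate}
For rational $\M$ and a given $h$, the existence of a strong Lyapunov function with memory $h$ is decidable. For rational $\lambda>0$, the rational methods with $\varrho(\M)<\lambda$ form a recursively enumerable set.
\end{thm}
\begin{proof}
Clearly (iii) implies (i). Assume (ii), and choose $N$ and $\theta\in(0,1)$ with $\omega_N^2\leqslant\theta^N$. We use the standard finite-step construction \citep[see][]{GGLW}
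\[
\Ly_k=\sum_{j=0}^{N-1}\theta^{-j}\nm{X_{k+j}-x^*}^2.
\]
It satisfies $\Ly_{k+1}=\theta(\Ly_k-\nm{X_k-x^*}^2+\theta^{-N}\nm{X_{k+N}-x^*}^2)\leqslant\theta\Ly_k$, which is (iii).

Suppose that (ii) fails, so that $\omega_N\geqslant1$ for all $N$. Normalize all objectives by $x^*=0$ and $f(0)=0$. If $(\omega_N)$ is unbounded, scaling gives runs for objectives $f_i$ with $\nm{X_0^{(i)}}=2^{-i}$ and $\nm{X^{(i)}_{N_i}}\geqslant1$, where $N_i\to\infty$. Their Hilbert direct sum is a run for $\sum_if_i(x_i)\in\Sc$, and it does not converge. Otherwise let $\bar\omega=\sup_N\omega_N<\infty$. For each $N$ take a run with $\nm{X_0}=1$ and $\nm{X_N}\geqslant\frac12$. Then $\nm{X_k}\geqslant1/(2\bar\omega)$ for $k\leqslant N$. Apply Lemma~\ref{lem:limit} to the registers and query points of these runs. With \eqref{eq:fF} we obtain one run with $\nm{X_k}\geqslant1/(2\bar\omega)$ for all $k$. In both cases (i) fails.

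By \eqref{eq:coco} and Lemma~\ref{lem:interp}, the first $N$ iterations of all runs are described, up to isometry, by finitely many polynomial inequalities in vectors of $\R^{m+JN}$ and real function values. So the statement $\omega_N<\lambda^{JN}$ is a first order sentence about real numbers. The same is true of the existence of $(P,\pi,\alpha)$ for a given $h$, since it suffices to test $k=0$. Such sentences are decidable \citep{Tarski}. Finally, $\varrho(\M)<\lambda$ holds if and only if $\omega_N<\lambda^{JN}$ for some $N$.
\end{proof}

By Theorem~\ref{thm:converse}, enlarging the class of admissible Lyapunov functions does not enlarge the class of methods that have one, as long as having one implies convergence. Our undecidability result therefore holds for every such larger class.

\section{Counter Machines and a Dissipative Iteration}\label{sec:machine}

\subsection{Counter machines}
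A counter machine has finitely many counters with values in $\{0,1,2,\ldots\}$ and finitely many instructions. An \emph{increment} adds one to a counter and jumps to a given instruction. A \emph{test} jumps to one instruction if a given counter is zero; otherwise it subtracts one from that counter and jumps to another. There is one halting instruction, which we let jump to itself.

By \citet{Minsky}, we can fix a machine for which
\[
H:=\{\nu\geqslant0:\ \text{the machine halts from the counter values }(\nu,0,\ldots,0)\}
\]
is a complete recursively enumerable set, and hence undecidable. We may assume that its first instruction increments a spare counter. Simulation of machines by piecewise linear recurrences is classical \citep{SS}. We need the following homogeneous form, in which $\nm{\cdot}_1$ is the $\ell^1$ norm or its operator norm.

\begin{lem}\label{lem:machine}
There are a rational $n\times n$ matrix $W$ with $\nm{W}_1\leqslant\frac12$ and a rational affine map $t\mapsto a(t)\in\R^n$ with the following property. For $\nu\geqslant0$, the vector $a=a(1/(\nu+1))$ is nonnegative and has $\nm{a}_1=\frac14$. Moreover, the sequence
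\begin{equation}\label{eq:aj}
a_1=a,\qquad a_{j+1}=(Wa_j)_+
\end{equation}
has last coordinate $a_j^n>0$ for some $j$ if and only if $\nu\in H$.
\end{lem}
\begin{proof}
Encode a configuration by the counter values $N_l$, by the indicators $Q_i\in\{0,1\}$ of the current instruction, and by $Z_i=(Q_i-N_{l(i)})_+$ for each test $i$ of a counter $l(i)$. Put the indicator of the halting instruction last. Test $i$ takes its zero branch exactly when $Z_i=1$, and its other branch exactly when $Q_i-Z_i=1$. Therefore
\[
N_l^+=N_l+\sum_{i\text{ increments }l}Q_i-\sum_{i\text{ tests }l}(Q_i-Z_i),
\]
and $Q_j^+$ is the sum of the indicators $Q_i$, $Z_i$ or $Q_i-Z_i$ of the jumps that lead to $j$. These expressions are linear, and nonnegative on configurations. Also $Z_i^+=(Q_i^+-N_{l(i)}^+)_+$. So one step of the machine is $x\mapsto(W_0x)_+$ for an integer matrix $W_0$.

The initial configuration is $e_{\rm start}+\nu e_{\rm in}$, where $e_{\rm start}$ and $e_{\rm in}$ are the coordinate vectors of the first instruction and the first counter. By positive homogeneity we may take $W=W_0/(2\nm{W_0}_1)$ and $a(t)=\frac14(te_{\rm start}+(1-t)e_{\rm in})$.
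\end{proof}

Note that $a_j\geqslant0$ and $\nm{a_j}_1\leqslant2^{-j-1}$.

\subsection{The iteration and its energy}
Fix $\nu$, the vector $a$ of Lemma~\ref{lem:machine}, and a rational $\rho\in(0,1]$. The case $\rho=1$ corresponds to the question of convergence. Choose positive rational numbers $c,\bar c$ and define $\Lambda,\sigma_j$ so that
\begin{equation}\label{eq:const}
c^2+\bar c^2=1,\qquad c\leqslant\rho/2,\qquad\Lambda=8/c^2,\qquad\sigma_j=\bar c\,\rho^jc^{j-1}\quad(j\geqslant1).
\end{equation}
Then $c<\bar c$ and $\sum_j\sigma_j\leqslant2$.

The state is $U=(r,s,Y)\in V\times V\times V^n$. Given $\varphi\in\Pc(V)$, first compute
\begin{equation}\label{eq:tests}
\begin{aligned}
r'&=\varphi(r),&r''&=r'+\varphi(-r'),&\hat r&=\Delta_\varphi(-s/2;r''),\\
\hat s&=2\Delta_\varphi(-Y^n;s/2),\quad&w&=c\hat r-\bar c\hat s.
\end{aligned}
\end{equation}
Then define $\Phi_\varphi(U)=(r^+,s^+,Y^+)$ by
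\begin{equation}\label{eq:update}
r^+=\rho\big(2\Delta_\varphi(\Lambda r;w)-w\big),\qquad s^+=\rho(\bar c\hat r+c\hat s),\qquad Y^+=\rho\,\varphi(WY+ar).
\end{equation}
In the last formula, $\varphi$ is applied to each of the $n$ vectors $\sum_lW_{il}Y^l+a^ir$. One step uses $n+8$ values of $\varphi$.

The variables have the following roles. The vector $r$ supplies new directions, $s$ remembers all earlier directions, and $Y$ carries the computation. The steps \eqref{eq:tests} test whether $r\in K_\varphi$, whether $r$ is orthogonal to the earlier directions, and whether the machine has halted. The distant base point $\Lambda r$ leaves $\varphi$ enough freedom to turn $w$ into a new direction without loss.

Put
\[
E(U)=(\nm{r}^2+\nm{s}^2)^{1/2},\qquad|Y|=\sum_{i=1}^n\nm{Y^i},\qquad[U]=\max\{E(U),|Y|\}.
\]

\begin{lem}\label{lem:energy}
For every $\varphi\in\Pc(V)$ and every $U$,
\begin{equation}\label{eq:energy}
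E(\Phi_\varphi(U))\leqslant\rho E(U),\qquad|Y^+|\leqslant\tfrac34\rho[U],\qquad[\Phi_\varphi(U)]\leqslant\rho[U].
\end{equation}
If the first inequality is an equality, then $r\in K_\varphi$, $r'=r''=\hat r=r$ and $\hat s=s$.
\end{lem}
\begin{proof}
Four applications of the first inequality in \eqref{eq:firm} give
\[
\nm{\hat r}^2+\nm{\hat s}^2\leqslant E(U)^2-\nm{r-r'}^2-\nm{r'-r''}^2-\nm{r''-\hat r}^2-\nm{s-\hat s}^2.
\]
The second inequality in \eqref{eq:firm} gives $\nm{r^+}\leqslant\rho\nm{w}$. Since $c^2+\bar c^2=1$, we get $E(\Phi_\varphi(U))^2\leqslant\rho^2(\nm{\hat r}^2+\nm{\hat s}^2)$. This proves the claims on $E$. The others follow from $|Y^+|\leqslant\rho(\frac12|Y|+\frac14\nm{r})$.
\end{proof}

\subsection{The halting case}
We first show that an orbit without loss performs the computation exactly.

\begin{lem}\label{lem:lossless}
Suppose that $U_{k+1}=\Phi_\varphi(U_k)$, $E(U_k)=\rho^k$ and $|Y_k|\leqslant\rho^k$ for all $k\in\mathbb Z$. Then the vectors $r_k$ are pairwise orthogonal, infinitely many of them are nonzero, and $\nu\notin H$.
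\end{lem}
\begin{proof}
By Lemma~\ref{lem:energy}, $r_k\in K_\varphi$, $r_k''=\hat r_k=r_k$ and $\hat s_k=s_k$. Thus $s_{k+1}=\rho(\bar cr_k+cs_k)$. Since $(\rho c)^j\nm{s_{k-j}}\leqslant c^j\rho^k\to0$ as $j\to\infty$, we have
\begin{equation}\label{eq:sk}
s_k=\sum_{j\geqslant1}\sigma_jr_{k-j}.
\end{equation}
As $E(U_k)>0$, for every $k$ there is $l\leqslant k$ with $r_l\neq0$.

By Lemma~\ref{lem:rigid} and $\sum_j\sigma_j\leqslant2$, we have $s_k/2\in K_\varphi$. Hence $\hat r_k=r_k$ reads $\varphi(r_k-s_k/2)=r_k$, and \eqref{eq:orth} gives
\[
0=\dual{r_k,s_k}=\sum_{j\geqslant1}\sigma_j\dual{r_k,r_{k-j}}.
\]
All terms are nonnegative and $\sigma_j>0$. So the $r_k$ are pairwise orthogonal.

Next define
\begin{equation}\label{eq:Yk}
\bar Y_k=\sum_{j\geqslant1}\rho^ja_j\,r_{k-j}.
\end{equation}
The series converges absolutely and $|\bar Y_k|\leqslant\rho^k$. In each component of
\[
W\bar Y_k+ar_k=a_1r_k+\sum_{j\geqslant1}\rho^j(Wa_j)\,r_{k-j},
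\]
the absolute values of the coefficients sum to at most $\frac12$. So \eqref{eq:relu} and \eqref{eq:aj} give $\rho\,\varphi(W\bar Y_k+ar_k)=\bar Y_{k+1}$. Since $\varphi$ is $1$-Lipschitz and $\nm{W}_1\leqslant\frac12$,
\[
|Y_k-\bar Y_k|\leqslant(\rho/2)^j\,|Y_{k-j}-\bar Y_{k-j}|\leqslant2^{1-j}\rho^k\qquad\forall\,j\geqslant0.
\]
Therefore $Y_k=\bar Y_k$.

In particular $Y_k^n\in K_\varphi$. Hence $\hat s_k=s_k$ reads $\varphi(s_k/2-Y_k^n)=s_k/2$. By \eqref{eq:orth},
\[
0=\dual{s_k,Y_k^n}=\sum_{j\geqslant1}\sigma_j\rho^ja_j^n\nm{r_{k-j}}^2\qquad\forall\,k\in\mathbb Z.
\]
Given $j$, choose $k$ with $r_{k-j}\neq0$. This gives $a_j^n=0$. So $\nu\notin H$ by Lemma~\ref{lem:machine}.
\end{proof}

\begin{lem}\label{lem:halt}
If $\nu\in H$, there are $N\geqslant1$ and $\theta\in(0,\rho)$ such that
\begin{equation}\label{eq:contract}
[\Phi_\varphi^N(U)]\leqslant\theta^N[U]
\end{equation}
for all $V$, all $\varphi\in\Pc(V)$ and all $U$. For a fixed space $V=\R^d$ the same holds for every $\nu$, with $N$ and $\theta$ depending on $d$ and $\nu$.
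\end{lem}
\begin{proof}
Suppose that no such $N,\theta$ exist. By \eqref{eq:energy}, for every $N$ the supremum of $E(\Phi_\varphi^N(U))/[U]$ then equals $\rho^N$. After scaling, we obtain for each $N$ an orbit $U_{-N},\ldots,U_N$ of some $\Phi_{\varphi_N}$ with $[U_{-N}]=\rho^{-N}$ and $E(U_N)\geqslant(1-1/N)\rho^N$. Again by \eqref{eq:energy},
\[
(1-1/N)\rho^k\leqslant E(U_k)\leqslant[U_k]\leqslant\rho^k,\qquad|k|\leqslant N.
\]
For fixed $k$, all vectors in step $k$ are thus bounded independently of $N$. Set them to zero when $|k|>N$, and apply Lemma~\ref{lem:limit} to all of them. The limit is an orbit as in Lemma~\ref{lem:lossless}, so $\nu\notin H$.

If every $V_N$ is $\R^d$, the limiting Gram matrix has rank at most $d$. This contradicts Lemma~\ref{lem:lossless} for every $\nu$.
\end{proof}

\subsection{The nonhalting case}
Let $e_0,e_1,\ldots$ be the standard basis of $\ell^2$.

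\begin{lem}\label{lem:nonhalt}
If $\nu\notin H$, there is $\varphi\in\Pc(\ell^2)$ with $\varphi(e_0)=e_0$ such that the orbit of $U_0=(e_0,0,0)$ under $\Phi_\varphi$ satisfies $\nm{r_k}\geqslant c\rho^k$ for all $k\geqslant0$.
\end{lem}
\begin{proof}
We first write down the orbit and then interpolate. Starting from $r_0=e_0$ and $s_0=0$, set
\[
w_k=cr_k-\bar cs_k,\qquad w_k'=\nm{w_k}e_{k+1},\qquad r_{k+1}=\rho w_k',\qquad s_{k+1}=\rho(\bar cr_k+cs_k).
\]
Put $r_l=0$ for $l<0$. Then \eqref{eq:sk} holds, and we define $Y_k$ by the right side of \eqref{eq:Yk}. Since $\nu\notin H$, we have $Y_k^n=0$. By induction $\nm{r_k}^2+\nm{s_k}^2=\rho^{2k}$. Since $r_k\perp s_k$ and $c<\bar c$, it follows that
\begin{equation}\label{eq:size}
c\rho^k\leqslant\nm{w_k}\leqslant\rho^k,\qquad c\rho^k\leqslant\nm{r_k}\leqslant\rho^k.
\end{equation}

Let $b_k=\Lambda r_k$ and $Q=\{u\in\ell^2:|\dual{u,e_l}|\leqslant\rho^l\ \forall\,l\}$. We claim that some $\varphi\in\Pc(\ell^2)$ satisfies
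\begin{equation}\label{eq:data}
\varphi(u)=u_+\quad(u\in Q),\qquad\varphi(b_k)=\tfrac12b_k,\qquad\varphi(b_k+w_k)=\tfrac12(b_k+w_k+w_k').
\end{equation}
This is enough. Indeed, $Q$ contains $\pm r_k$, $\pm s_k/2$, $r_k-s_k/2$ and all components of $WY_k+ar_k$. So \eqref{eq:tests} gives $\hat r_k=r_k$ and $\hat s_k=s_k$. Also $2\Delta_\varphi(b_k;w_k)-w_k=w_k'$. Hence \eqref{eq:update} gives $(r_{k+1},s_{k+1},Y_{k+1})$.

To prove the claim we check \eqref{eq:pq} for the pairs $p=\varphi(u)$, $q=u-\varphi(u)$ prescribed by \eqref{eq:data}. A pair coming from $Q$ has $p,q\in Q$ and $\dual{p,q}=0$. The two pairs of index $k$ are
\[
\big(\tfrac12b_k,\ \tfrac12b_k\big)\qquad\text{and}\qquad\big(\tfrac12(b_k+w_k+w_k'),\ \tfrac12(b_k+w_k-w_k')\big).
\]
Their products $\dual{p,q}$ are $\frac14\nm{b_k}^2$ and $\frac14\nm{b_k}^2+\frac12\dual{b_k,w_k}$. Since $\dual{b_k,w_k}\geqslant0$, both satisfy
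\begin{equation}\label{eq:slack}
\dual{p,q}\geqslant\tfrac14\Lambda^2c^2\rho^{2k}=2\Lambda\rho^{2k}.
\end{equation}
Each entry of these pairs has the form $\frac12(b_k+v_k)$ with $v_k\in\{0,\,w_k\pm w_k'\}$. There are four cases.

\emph{Two pairs from $Q$.} The left side of \eqref{eq:pq} is nonpositive, because $p_j\geqslant0\geqslant q_i$ coordinatewise.

\emph{The two pairs of index $k$.} Since $b_k\perp w_k'$, both sides of \eqref{eq:pq} equal $\frac12\nm{b_k}^2+\frac12\dual{b_k,w_k}$, in either order.

\emph{Pairs of indices $k\neq l$.} Here $b_k\perp b_l$, $\nm{b_k}\leqslant\Lambda\rho^k$ and $\nm{v_k}\leqslant2\rho^k$. The left side is
\[
\tfrac12\dual{b_k+v_k,b_l+v_l}\leqslant(2\Lambda+2)\rho^{k+l}\leqslant2\Lambda(\rho^{2k}+\rho^{2l}),
\]
and \eqref{eq:slack} applies.

\emph{A pair of index $k$ and a pair from $Q$.} The left side is $\dual{b_k+v_k,v}$ for some $v\in Q$. We have $|\dual{b_k,v}|\leqslant\Lambda\rho^{2k}$ and $|\dual{w_k',v}|\leqslant\rho^{2k}$. Since $c\leqslant\rho/2$,
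\[
|\dual{w_k,v}|\leqslant\rho^{2k}+\sum_{j\geqslant1}\sigma_j\rho^{2(k-j)}\leqslant\rho^{2k}\Big(1+\frac1\rho\sum_{j\geqslant1}(c/\rho)^{j-1}\Big)\leqslant\Big(1+\frac2\rho\Big)\rho^{2k}.
\]
The total is at most $(\Lambda+2+2/\rho)\rho^{2k}\leqslant2\Lambda\rho^{2k}$, and \eqref{eq:slack} applies again.

Lemma~\ref{lem:interp} now yields $\varphi$.
\end{proof}

\section{A Family of Methods with Undecidable Convergence}\label{sec:family}

\subsection{From the iteration to a method}
The map $\Phi_\varphi$ is centered at the origin, whereas a method does not know $x^*$. We therefore center it at a moving point $z$ that approaches $x^*$ quickly.

We use the following known result \citep{VFL,TD}. There is a constant $C_0=C_0(\mu,L)$ such that, for every $\ell$, some real coefficients $h_{ji}$ make the scheme $z_j=z_0-\sum_{i<j}h_{ji}\nabla f(z_i)$ satisfy
\[
\nm{z_\ell-x^*}\leqslant C_0\big(1-\sqrt{\mu/L}\big)^\ell\nm{z_0-x^*}
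\]
for all $f\in\Sc$ in every dimension. Since $\nabla f$ is $L$-Lipschitz, a small change of the $h_{ji}$ moves $z_\ell$ by a small multiple of $\nm{z_0-x^*}$, uniformly in $f$. So we may take the $h_{ji}$ rational if we replace $C_0$ by $2C_0$.

Let $T$ be the gradient step $z\mapsto z-\nabla f(z)/L$, which does not increase the distance to $x^*$, followed by this rational scheme. Given a rational $\lambda\in(1-\sqrt{\mu/L},1]$, fix $\ell$ so large that
\begin{equation}\label{eq:tau}
\tau:=2C_0\big(1-\sqrt{\mu/L}\big)^\ell<\rho:=\lambda^J,\qquad J:=n+\ell+9.
\end{equation}
Then $\nm{T(z)-x^*}\leqslant\tau\nm{z-x^*}$. With this $\rho$ and with $\varphi_z$ from \eqref{eq:phiz}, define $\M_\nu$ by
\begin{equation}\label{eq:Mnu}
z^+=T(z),\qquad U^+=\Phi_{\varphi_z}(U)+\big(\nabla f(z)/L,\,0,\,0\big).
\end{equation}
Its $m=n+3$ registers are the points
\[
x^1=z+r,\qquad x^2=z+s,\qquad x^{2+i}=z+Y^i\quad(1\leqslant i\leqslant n),\qquad x^m=z,
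\]
and we regard $x^1$ as the output. The last term of \eqref{eq:Mnu} starts the iteration when all registers are initialized at the same point.

Every query point and every new register is $z$ plus a rational combination of differences of registers and of earlier gradients. So $\M_\nu$ is a rational method of the form \eqref{eq:method}. It uses $\ell+1$ gradients for $T$, including $\nabla f(z)$, and $n+8$ more for $\Phi_{\varphi_z}$, hence $J$ in all. The input $\nu$ enters only through the vector $a$ in the last formula of \eqref{eq:update}.

\subsection{Undecidability}

\begin{thm}\label{thm:main}
Let $0<\mu<L$ and $\lambda$ be rational, with $1-\sqrt{\mu/L}<\lambda\leqslant1$. The methods $\M_\nu$ have the same numbers $m$ and $J$ of registers and stages, and their coefficients are fixed rational affine functions of $1/(\nu+1)$.
\begin{enumerate}
\item[(i)] If $\nu\in H$, then $\varrho(\M_\nu)<\lambda$.
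\item[(ii)] If $\nu\notin H$, then $\varrho(\M_\nu)=\lambda$. Moreover, there are $f\in\Sc$ on $\ell^2$ and a run, started with all registers at one point $x_0\neq x^*$, such that
\[
\nm{x_k^1-x^*}\geqslant c\,\lambda^{Jk}\nm{x_0-x^*}\qquad\forall\,k\geqslant0,
\]
where $c>0$ is the constant in \eqref{eq:const}.
\end{enumerate}
Consequently, the set of rational methods with $\varrho(\M)<\lambda$ is a complete recursively enumerable set. In particular, it is undecidable.
\end{thm}
\begin{proof}
Consider any run, and let $\varphi=\varphi_{x^*}$. By \eqref{eq:phiz}, $\varphi_z(u)=\varphi(z-x^*+u)-\varphi(z-x^*)$. Hence
\[
\nm{\varphi_z(u)-\varphi(u)}\leqslant2\nm{z-x^*}\quad\forall\,u,\qquad\nm{\nabla f(z)/L}\leqslant\nm{z-x^*}.
\]
Also $\nm{z_{k+j}-x^*}\leqslant\tau^j\nm{z_k-x^*}$. A block of $N$ iterations consists of finitely many fixed linear operations and evaluations of $1$-Lipschitz maps. Therefore
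\[
[U_{k+N}-\Phi_\varphi^N(U_k)]\leqslant C_N\nm{z_k-x^*},
\]
with $C_N$ independent of $V$ and $f$. If \eqref{eq:contract} holds for some $N$ and $\theta$, we obtain
\[
[U_{(i+1)N}]\leqslant\theta^N[U_{iN}]+C_N\tau^{iN}\nm{z_0-x^*}.
\]
The quantities $[U]+\nm{z-x^*}$ and $\nm{X-x^*}$ are comparable, with constants depending only on $m$. So there is a constant $C'$, independent of the run, with
\begin{equation}\label{eq:upper}
\nm{X_{iN}-x^*}\leqslant C'(1+i)\max\{\theta,\tau\}^{iN}\nm{X_0-x^*}.
\end{equation}
This gives $\varrho(\M_\nu)^J\leqslant\max\{\theta,\tau\}$. By Lemma~\ref{lem:energy} we can always take $N=1$ and $\theta=\rho$, so $\varrho(\M_\nu)\leqslant\lambda$. If $\nu\in H$, Lemma~\ref{lem:halt} allows $\theta<\rho$. Together with \eqref{eq:tau}, this proves (i).

Now let $\nu\notin H$. Take $\varphi$ from Lemma~\ref{lem:nonhalt}, define $f$ by \eqref{eq:fF}, and start all registers at $e_0$. Then $x^*=0$, $U_0=0$ and $\nabla f(e_0)=Le_0$. The first gradient step in $T$ reaches $x^*$, and $\Phi_{\varphi_z}(0)=0$. So $z_1=0$ and $U_1=(e_0,0,0)$. From then on $z_k=0$ and $U_{k+1}=\Phi_\varphi(U_k)$. Lemma~\ref{lem:nonhalt} gives $\nm{x_k^1}\geqslant c\rho^{k-1}\geqslant c\lambda^{Jk}$ for $k\geqslant1$, which proves (ii).

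Thus the computable map $\nu\mapsto\M_\nu$ reduces $H$ to the set in question. That set is recursively enumerable by Theorem~\ref{thm:converse}.
\end{proof}

For $\lambda<1$ all the methods $\M_\nu$ converge linearly, and their rate can be placed as close to the optimal one as we like. What cannot be decided is whether the bound $\varrho(\M_\nu)\leqslant\lambda$ is tight. For $\lambda=1$ we obtain the following.

\begin{coro}\label{coro:lyap}
Let $\M_\nu$ be the family of Theorem~\ref{thm:main} with $\lambda=1$.
\begin{enumerate}
\item[(i)] No algorithm decides, given $\nu$, whether $\M_\nu$ converges or whether it has a strong Lyapunov function.
\item[(ii)] For every computable function $h$, some $\M_\nu$ converges but has no strong Lyapunov function with memory at most $h(\nu)$.
\item[(iii)] The set of $\nu$ for which $\M_\nu$ does not converge is not recursively enumerable. So every sound system of finite, mechanically checkable certificates of nonconvergence misses some nonconvergent $\M_\nu$.
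\item[(iv)] Every $\M_\nu$ converges on every $\R^d$. For $\nu\notin H$, it has neither a strong Lyapunov function nor a periodic run other than the constant run at $x^*$.
\end{enumerate}
\end{coro}
\begin{proof}
By Theorems~\ref{thm:converse} and~\ref{thm:main}, both properties in (i) are equivalent to $\nu\in H$. This proves (i), and also (iii), since the complement of $H$ is not recursively enumerable. If (ii) failed for some $h$, then testing the memories up to $h(\nu)$ as in Theorem~\ref{thm:converse} would decide $H$.

For (iv), the last assertion of Lemma~\ref{lem:halt} gives \eqref{eq:upper} on $\R^d$ with $\theta<1$. A periodic run involves finitely many vectors, so it is a run for the restriction of $f$ to a finite-dimensional affine subspace through $x^*$. It must therefore converge to $x^*$.
\end{proof}

\section{Convergence in a Fixed Dimension}\label{sec:fixed}
By Corollary~\ref{coro:lyap}(iv), the preceding construction says nothing about deciding convergence on a given space $\R^d$. A variant does.

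\subsection{Saturated linear systems}
Let $\operatorname{sat}(t)=(t+1)_+-(t-1)_+-1$ be the projection onto $[-1,1]$, applied coordinatewise. \citet{BBKT} proved that no algorithm decides, for a rational square matrix $W$, whether the origin is globally asymptotically stable for
\begin{equation}\label{eq:sat}
y_{k+1}=\operatorname{sat}(Wy_k),\qquad y_k\in\R^n.
\end{equation}
In this section $W$ and $n$ denote such an input. Asymptotic stability requires the spectral radius of $W$ to be less than $1$. This condition is decidable, so we may assume it. The question is then whether all trajectories of \eqref{eq:sat} tend to $0$.

Find $k_0\geqslant1$ with $\nm{W^{k_0}}_1<1$, and put $\varepsilon=1/\max_{0\leqslant k<k_0}\nm{W^k}_1\in(0,1]$. Once $\nm{y_k}_1<\varepsilon$, the trajectory is never saturated again and tends to $0$.

\subsection{A method that forces an orthogonal basis}

\begin{thm}\label{thm:fixed}
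Fix $d\geqslant1$ and rational $0<\mu<L$. No algorithm decides whether a given rational method \eqref{eq:method} converges on $\R^d$.
\end{thm}
\begin{proof}
We construct a method that converges on $\R^d$ if and only if all trajectories of \eqref{eq:sat} tend to $0$. At time $k$ it stores $z_k$, the vectors $r_k,\ldots,r_{k-d+1}$, and $Y_k\in V^n$. As before, its registers are $z_k$ and the sums of $z_k$ with the other stored vectors. Put
\[
s_k=\sum_{j=1}^{d-1}r_{k-j},\qquad u_k=r_k+s_k,\qquad\delta=\frac1{d\,(d\nm{W}_\infty+nd+2)},
\]
where $\nm{W}_\infty$ is the largest absolute row sum. With $\varphi=\varphi_{z_k}$ and $\psi=\varphi(\delta\,\cdot)/\delta$, one iteration is
\begin{equation}\label{eq:fixed}
\begin{aligned}
&r'=\varphi(r_k),\qquad r''=r'+\varphi(-r'),\qquad\hat r=\Delta_\psi(-s_k;r''),\\
&v=\sum_{i=1}^n\big(2\psi(Y_k^i)-Y_k^i\big)-\varepsilon u_k,\qquad w=\Delta_\psi(v;\hat r),\\
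&r_{k+1}=2\Delta_\varphi(8r_k;w)-w,\qquad Y_{k+1}^i=\Delta_\psi\big((WY_k)^i-u_k;\,2u_k\big)-u_k,\\
&z_{k+1}=z_k-\nabla f(z_k)/L.
\end{aligned}
\end{equation}
This is a rational method, computable from $W$. By \eqref{eq:firm}, $\nm{r_{k+1}}\leqslant\nm{r_k}$ and $\nm{Y_{k+1}^i}\leqslant\nm{u_k}$. Also $z_k\to x^*$. So every run is bounded, and it converges if $r_k\to0$.

Suppose that some run on $\R^d$ does not converge. Then $\nm{r_k}$ decreases to a positive limit. By compactness and continuity, the set of limit points of the run contains a two-sided orbit on which $z_k=x^*$ and $\nm{r_k}$ is a positive constant. On this orbit, as in Lemma~\ref{lem:energy}, we have $r_k\in K_\varphi$ and $r''=\hat r=w=r_k$.

Since $\delta r_k,\delta s_k\in K_\varphi$, the identity $\hat r=r_k$ and \eqref{eq:orth} give $\dual{r_k,s_k}=0$. All inner products in $K_\varphi$ are nonnegative. So any $d$ consecutive vectors $r_k$ form an orthogonal basis of $\R^d$, and $r_{k+d}=r_k$.

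Use coordinates in the basis $r_0,\ldots,r_{d-1}$. Then $u_k=(1,\ldots,1)$, and the coordinates of $Y_k^i$ are at most $\sqrt d\leqslant d$ in absolute value. By the choice of $\delta$ and \eqref{eq:relu}, every evaluation of $\psi$ in \eqref{eq:fixed} is the coordinatewise positive part. Let $y_k\in\R^n$ collect the $r_0$-coordinates of $Y_k^1,\ldots,Y_k^n$. Then $y_k$ solves \eqref{eq:sat}, and the $r_0$-coordinate of $v$ is $t=\nm{y_k}_1-\varepsilon$. When $d$ divides $k$, the identity $w=r_k$ gives $(t+1)_+-t_+=1$, that is, $t\geqslant0$. So $y_k$ does not tend to $0$.

Conversely, let $y_k$ be a trajectory of \eqref{eq:sat} that does not tend to $0$. After dropping its first term, $y_k\in[-1,1]^n$ and $\nm{y_k}_1\geqslant\varepsilon$ for all $k$. Let $e_0,\ldots,e_{d-1}$ be the standard basis of $\R^d$, with indices read modulo $d$. For $d=1$ take $\varphi(x)=x_+$. For $d\geqslant2$ prescribe $\varphi$ by \eqref{eq:data} with
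\[
Q=[-1,1]^d,\qquad b_k=8e_k,\qquad w_k=e_k,\q w_k'=e_{k+1}.
\]
We check \eqref{eq:pq} in the four cases of Lemma~\ref{lem:nonhalt}. The first two are unchanged. Each pair of index $k$ now has $\dual{p,q}\geqslant16$. In the third case the left side is at most $18\leqslant32$, and in the fourth it is at most $10\leqslant16$. So $\varphi$ exists.

Define $f$ by \eqref{eq:fF}. Then $z_k=0$, $r_k=e_k$ and $Y_k^i=y_k^i\,(e_0+\cdots+e_{d-1})$ solve \eqref{eq:fixed}, because all arguments of $\varphi$ other than $8e_k$ and $9e_k$ lie in $[-1,1]^d$. This run does not converge.
\end{proof}

\section{Concluding Remarks}\label{sec:end}
For multistage methods on $\Sc$, strong Lyapunov functions are a complete tool: every method that converges in all Hilbert spaces has one. Yet no procedure decides whether a given rational method has one, and the memory that it needs has no computable bound. In this sense the question of \citet{CL} has a negative answer, although each finite horizon analysis is a semidefinite program.

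The methods constructed here are designed for the reduction and are not meant for use. The results do not exclude decision procedures for narrower families, nor the approximation of $\varrho(\M)$ to a prescribed accuracy. They also depend on several gradient evaluations per iteration or, equivalently, on one evaluation per step with periodic coefficients. We do not know whether convergence is decidable for methods with one evaluation and constant coefficients, or for autonomous flows that are linear in the state and the gradient.

\begin{thebibliography}{99}
\small

\bibitem[Azagra and Mudarra(2017)]{AM}
D. Azagra and C. Mudarra. An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces. \emph{J. Math. Anal. Appl.}, 446:1167--1182, 2017.

\bibitem[Blondel et~al.(2001)]{BBKT}
V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. \emph{J. Comput. System Sci.}, 62:442--462, 2001.

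\bibitem[Blondel and Tsitsiklis(2000)]{BT}
V. D. Blondel and J. N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. \emph{Systems Control Lett.}, 41:135--140, 2000.

\bibitem[Chen and Luo(2021)]{CL}
L. Chen and H. Luo. A unified convergence analysis of first order convex optimization methods via strong Lyapunov functions. arXiv preprint, 2021.

\bibitem[Drori and Taylor(2022)]{DT22}
Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. \emph{J. Complexity}, 68:101590, 2022.

\bibitem[Drori and Teboulle(2014)]{DT14}
Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Math. Program.}, 145:451--482, 2014.

\bibitem[Geiselhart et~al.(2014)]{GGLW}
R. Geiselhart, R. H. Gielen, M. Lazar, and F. R. Wirth. An alternative converse Lyapunov theorem for discrete-time systems. \emph{Systems Control Lett.}, 70:49--59, 2014.

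\bibitem[Goujaud et~al.(2023)]{GDT}
B. Goujaud, A. Dieuleveut, and A. Taylor. Counter-examples in first-order optimization: a constructive approach. \emph{IEEE Control Syst. Lett.}, 7:2485--2490, 2023.

\bibitem[Kharitenko and Scherer(2022)]{KS}
A. Kharitenko and C. W. Scherer. On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. arXiv:2210.14992, 2022.

\bibitem[Lessard et~al.(2016)]{LRP}
L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.}, 26:57--95, 2016.

\bibitem[Minsky(1967)]{Minsky}
M. L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem[Siegelmann and Sontag(1995)]{SS}
H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. \emph{J. Comput. System Sci.}, 50:132--150, 1995.

\bibitem[Tarski(1951)]{Tarski}
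A. Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.

\bibitem[Taylor and Drori(2023)]{TD}
A. Taylor and Y. Drori. An optimal gradient method for smooth strongly convex minimization. \emph{Math. Program.}, 199:557--594, 2023.

\bibitem[Taylor et~al.(2017)]{THG}
A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.}, 161:307--345, 2017.

\bibitem[Taylor et~al.(2018)]{TVL}
A. Taylor, B. Van Scoy, and L. Lessard. Lyapunov functions for first-order methods: tight automated convergence guarantees. In \emph{Proceedings of ICML}, 2018.

\bibitem[Upadhyaya et~al.(2025)]{UBTG}
M. Upadhyaya, S. Banert, A. B. Taylor, and P. Giselsson. Automated tight Lyapunov analysis for first-order methods. \emph{Math. Program.}, 209:133--170, 2025.

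\bibitem[Van Scoy et~al.(2018)]{VFL}
B. Van Scoy, R. A. Freeman, and K. M. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. \emph{IEEE Control Syst. Lett.}, 2:49--54, 2018.

\bibitem[Yoon et~al.(2026)]{Yoon}
T. Yoon, J. J. Suh, E. D. H. Nguyen, B. Ying, and S. Ma. Toward a systematic understanding and interactive search of Lyapunov-style proofs in optimization. arXiv:2606.26077, 2026.

\end{thebibliography}
\end{document}
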